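# REGULAR EXTREMALS OF ANALYTIC CONTROL PROBLEMS FOR ABEL INTEGRAL SYSTEMS WITH MIXED CONSTRAINTS HAVE FINITELY MANY JUNCTION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal control problems for nonlinear systems of Abel integral equations with analytic data and mixed control-state constraints are considered. Every extremal with continuous control that satisfies linear independence and the strengthened Legendre condition is shown to consist of finitely many analytic arcs on the closed time interval. Several constraints may switch simultaneously, and no transversality is assumed. For a scalar control, strict complementarity fails either at finitely many times or at all times. In the first case, for bottleneck constraints and $H_{uu}>0$, coercivity on a subspace is necessary and sufficient for quadratic growth. The scalar results extend to boundary control of the heat equation on a bounded interval, except that accumulation of junctions at the initial and final time is not excluded there.

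**Keywords:** Optimal control, weakly singular integral equation, mixed control-state constraints, junction points, quasi-analyticity, second order optimality conditions

**AMS subject classification:** 49K21, 49N60, 45G05, 49K20

# 1 Introduction

The subject of this paper is the structure of the solutions to

$$(P)\begin{cases}\min & J(u)=\displaystyle\int_0^T f(t,y(t),u(t))\,dt\\ \text{subject to} & y(t)=y_0(t)+\displaystyle\int_0^t k(t,s)\,b(s,y(s),u(s))\,ds \qquad (1.1)\\ \text{and} & g_j(t,y(t),u(t))\le 0,\quad j=1,\dots,l. \qquad (1.2)\end{cases}$$

Here $u\in L^\infty(0,T;\mathbb R^m)$, $y\in C([0,T];\mathbb R^n)$, and $k$ is a weakly singular $n\times n$ kernel. The model case is the scalar bottleneck constraint

$$0\le u(t)\le c(t)+\gamma(t)y(t), \tag{1.3}$$

whose multipliers are bounded functions under natural conditions, see Bergounioux/Tröltzsch [1].

For (1.3), Rösch/Tröltzsch [13] proved that coercivity on a subspace determined by strongly active constraints is sufficient for local optimality. How far such a condition is from being necessary depends on the times at which a constraint is active with zero multiplier. Error estimates also use structural hypotheses, cf. the additional assumption on the adjoint state in Rösch [12]. We therefore ask whether analytic data force the constraints to switch only finitely often.

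For ordinary differential equations, results of this kind are due to Brunovský [3], Sussmann [14] and Pang/Shen [10]. For the linear heat equation with terminal observation, Tröltzsch/Wachsmuth [15] show that switching points can accumulate only at $T$. In their problem the adjoint state is analytic in time for every control. Maximum principles for weakly singular equations were obtained by Lin/Yong [7] and Moon [9], and the smoothness of solutions without switching was studied by Miller/Feldstein [8]. We know of no published finiteness theorem for (P).

The optimality system of (P) has memory in both directions of time, and its nonlinearity is only Lipschitz. There is no finite-dimensional initial value from which one could start an analytic comparison solution. Moreover, the endpoints and the junctions create singular terms $\tau^\theta(\log\tau)^j$. One constraint might therefore chatter at the very point where another one produces a singularity.

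We consider *regular extremals*: the control is continuous, and linear independence and the strengthened Legendre condition hold (Definition 3). For analytic data we prove the following.

- For Abel kernels, a regular extremal has finitely many junctions on $[0,T]$ and is analytic between them, for arbitrary $n,m,l$ (Theorem 1). This follows from a non-oscillation theorem for forward-backward systems (Theorem 2).
- If $m=1$, strict complementarity fails either everywhere or on a finite set (Theorem 3). In the second case, for (1.3) and $H_{uu}>0$, a subspace condition of the type used in [13] characterizes quadratic growth (Theorem 4).
- The last two results hold for the heat equation on a bounded interval, with "finite" replaced by "discrete in $(0,T)$".

Pure state constraints are not covered, and we give no bound for the number of junctions.

The proof borrows the scheme of Ilyashenko's theorem on limit cycles near hyperbolic polycycles [5], which Kaiser [6] used for conformal maps. One derives an asymptotic expansion, continues the function to a wide domain in the variable $\log\tau$, and applies the Phragmén–Lindelöf principle. In our problem no holomorphic continuation is available before finiteness is known. We construct instead a pseudoanalytic extension in the sense of Dyn'kin [4], whose $\bar\partial$-derivative is bounded by the switching functions on the real axis. This inequality is treated by a nonlocal variant of the Carleman–Vekua method [16].

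We call a function analytic on a closed set if it is real analytic in a neighborhood of that set. Our assumptions are:

(A1) $f$, $b$ and $g=(g_1,\dots,g_l)$ are analytic on $[0,T]\times\mathbb R^n\times\mathbb R^m$.

(A2) $y_0$ is analytic on $[0,T]$, and $k$ is of *Abel type*. This means that it is a finite sum
$$k(t,s)=\sum_i\kappa_i(t,s)(t-s)^{-\alpha_i},\qquad 0\le\alpha_i\le\alpha,$$
where $\alpha\in(0,1)$ and the matrices $\kappa_i$ are analytic on $\{0\le s\le t\le T\}$.

This includes ordinary differential equations and Caputo systems with different orders in $(0,1)$. In Sections 5 and 6 a weaker assumption suffices:

(A2′) $y_0$ is continuous on $[0,T]$ and analytic in $(0,T)$, and $k(t,s)=\sum_i\kappa_i(t,s)k_i(t-s)$ with $\kappa_i$ as above. The $k_i$ are holomorphic for $\operatorname{Re}\tau>0$, real for $\tau>0$, and for some $\alpha\in(0,1)$
$$|k_i(\tau)|\le C|\tau|^{-\alpha}\quad\text{if }0<|\tau|\le1,\ \operatorname{Re}\tau\ge(\operatorname{Im}\tau)^2. \tag{1.4}$$

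# 2 Preliminary results

We write $\beta=1-\alpha$, $z=\xi+i\eta$, $\bar\partial=\frac12(\partial_\xi+i\partial_\eta)$ and $\psi(\eta)=|\sin\eta|^{-\alpha}$. From $|\sin\eta|^\alpha\le|\sin(\eta-\sigma)|^\alpha+|\sin\sigma|^\alpha$ we get $\psi(\eta-\sigma)\psi(\sigma)\le\psi(\eta)(\psi(\eta-\sigma)+\psi(\sigma))$. Hence

$$\Big|\int_0^\eta\psi\,d\sigma\Big|\le C(1+|\eta|),\qquad\Big|\int_0^\eta\psi(\eta-\sigma)\psi(\sigma)\,d\sigma\Big|\le C(1+|\eta|)\psi(\eta). \tag{2.1}$$

For open $\Omega\subset\mathbb C$, let $\mathcal E(\Omega)$ consist of the continuous vector functions $v$ with $\bar\partial v\in L^1_{loc}$ in the sense of distributions. We use the following standard facts.

- If $v\in\mathcal E(\Omega)$ and $F$ is holomorphic near the graph of $v$, then $\bar\partial F(z,v)=F_v(z,v)\bar\partial v$. If $\bar\partial v=0$, then $v$ is holomorphic.
- A bound $|\bar\partial v|\le q$ with $q\in L^1_{loc}$ is preserved under uniform limits.
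- (Phragmén–Lindelöf) Let $\Theta$ be holomorphic in an open set $U$ and continuous on $\overline U$. Suppose that $U$ lies in a quadrant and $\Theta=O(e^{C|z|})$, or that $U$ lies in a half-plane and $\Theta$ is bounded. Then $\sup_U|\Theta|\le\sup_{\partial U}|\Theta|$.

**Lemma 1** *Let $q\in L^1(\mathbb C)$ and $|q|\le M\psi(\eta)$. Then the Cauchy transform $\mathcal Cq(z)=\frac1\pi\int\frac{q(\zeta)}{z-\zeta}\,dA(\zeta)$ is continuous, $\bar\partial\mathcal Cq=q$, and*
$$\|\mathcal Cq\|_\infty\le CM\delta^\beta+\delta^{-1}\|q\|_{L^1}\qquad\text{for }0<\delta\le1.$$

**Proof:** The integral of $\psi$ over any disc of radius $\delta\le1$ is at most $C\delta^{1+\beta}$. Summing over dyadic annuli, we see that $\{|\zeta-z|<\delta\}$ contributes at most $CM\delta^\beta$. This gives the estimate. It also shows that $\mathcal Cq$ is a uniform limit of convolutions with bounded continuous kernels. Finally, $1/(\pi z)$ is the fundamental solution of $\bar\partial$. □

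Next we differentiate integrals along paths that leave the real axis. For fixed $\epsilon\in\{0,1,-1\}$, put

$$z_\sigma=\xi-\epsilon(\eta^2-\sigma^2)+i\sigma,\qquad\dot z_\sigma=i+2\epsilon\sigma. \tag{2.2}$$

As $\sigma$ runs from $0$ to $\eta$, this arc joins the real point $z_0$ to $z$.

**Lemma 2** *Let $\Omega$ contain the arc of each of its points, and let $E\in\mathcal E(\Omega)$. Let $G$ be continuous on a real interval containing $a$ and $\Omega\cap\mathbb R$. Define*
$$V(z)=\int_a^{z_0}L(z,s)G(s)\,ds+\int_0^\eta L(z,z_\sigma)E(z_\sigma)\dot z_\sigma\,d\sigma,$$
*where $L$ is holomorphic near all pairs that occur. Then $V\in\mathcal E(\Omega)$ and*
$$\bar\partial V(z)=\dot z_\eta\Big(\frac1{2i}L(z,z_0)(G-E)(z_0)+\int_0^\eta L(z,z_\sigma)\,\bar\partial E(z_\sigma)\,d\sigma\Big). \tag{2.3}$$

**Proof:** Use $s=z_0$ and $\eta$ as coordinates, so that $z=s+i\eta+\epsilon\eta^2$ and $2i\bar\partial=\dot z_\eta\partial_s-\partial_\eta$. First let $E$ be smooth. The first argument of $L$ does not contribute to $\bar\partial V$, so we freeze it and write $e(s,\sigma)=L(z,z_\sigma)E(z_\sigma)$. Then
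$$2i\bar\partial V=\dot z_\eta\Big(L(z,s)G(s)+\int_0^\eta\dot z_\sigma\,\partial_se\,d\sigma-e(s,\eta)\Big).$$
Inserting $e(s,\eta)=e(s,0)+\int_0^\eta\partial_\sigma e\,d\sigma$ gives (2.3). For general $E$, the mollifications converge locally uniformly and their $\bar\partial$-derivatives converge in $L^1_{loc}$. By Fubini's theorem, (2.3) passes to the limit. □

**Remark 1** *Our kernels will be singular on the arcs. In each application, the shifted kernels $L(z\pm\delta,\zeta)$ satisfy the assumptions for a suitable sign and small $\delta>0$. Locally in $z$ and uniformly in $\delta$, they are bounded by $C|z_0-s|^{-\alpha}$ on the real segment and by $C\psi(\eta-\sigma)$ on the arc. In addition, $|\bar\partial E|\le C\psi$. By (2.1) and dominated convergence, the lemma then holds for $\delta=0$ as well.*

**Definition 1** *A Dulac polynomial is a constant plus a finite linear combination of terms $\tau^\theta(\log\tau)^j$ with $\theta>0$, $j\in\mathbb N_0$. For $\lambda\ge0$, the class $\mathcal D_\lambda$ consists of the functions that are continuous for small $\tau\ge0$ and equal a Dulac polynomial up to $O(\tau^\lambda)$. Elements of $\mathcal D=\bigcap_\lambda\mathcal D_\lambda$ are said to have a Dulac expansion. A function is flat if it is $O(\tau^\lambda)$ for every $\lambda$.*

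A real element of $\mathcal D$ is either flat or has a leading term, and in the latter case it has no small positive zeros. By Taylor's formula, $h(\tau,v(\tau))\in\mathcal D$ whenever $v\in\mathcal D$ and $h$ is analytic near $(0,v(0))$.

**Lemma 3** *Let $a\in C^\infty([0,r]^2)$, $G\in C[0,r]\cap\mathcal D_\lambda$ and $0\le\alpha'\le\alpha$. Then the functions*
$$\int_0^\tau a(\tau,s)(\tau\pm s)^{-\alpha'}G(s)\,ds,\qquad\int_\tau^ra(\tau,s)(s\pm\tau)^{-\alpha'}G(s)\,ds$$
*belong to $\mathcal D_{\lambda+\beta/2}$.*

**Proof:** Put $\beta'=1-\alpha'$ and fix an integer $\nu>\lambda+1$. Expanding $a$ in powers of $\tau$ up to $O(\tau^\nu)$ and absorbing the coefficients into $G$, we may assume $a=1$. Write $G=P+O(s^\lambda)$, where all exponents in $P$ are at most $\lambda$.

The first integral equals $\tau^{\beta'}\int_0^1(1\pm v)^{-\alpha'}G(\tau v)\,dv$. This is a Dulac polynomial up to $O(\tau^{\lambda+\beta'})$.

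For the second one, write $(1\pm v)^{-\alpha'}=\sum_{j<\nu}c_jv^j+v^\nu R(v)$, where $|R(v)|\le C(1-v)^{-\alpha}$ on $(0,1)$. The integral becomes
$$\sum_{j<\nu}c_j\tau^j\int_\tau^rs^{-\alpha'-j}G(s)\,ds+\tau^{\beta'}\int_{\tau/r}^1v^{\nu-\beta'-1}R(v)\,G(\tau/v)\,dv.$$
In the sum, $P$ produces Dulac polynomials. The remainder $G-P$ produces a multiple of $\tau^j$ plus $O(\tau^{\lambda+\beta'})$ if $j<\lambda+\beta'$, and $O(\tau^{\lambda+\beta'}|\log\tau|)$ otherwise.

In the last term, $G-P$ contributes $O(\tau^{\lambda+\beta'})$. The contribution of $P$ is a Dulac polynomial once the integration is extended to $(0,1)$. For $\tau<r/2$, this extension causes an error of at most $C\tau^\nu\int_r^\infty s^{\beta'-\nu-1}|P(s)|\,ds=O(\tau^\nu)$. □

**Definition 2** *A map $N$ is piecewise analytic near a point if, on a neighborhood, it is Lipschitz and agrees at each point with one of finitely many maps $F_1,\dots,F_q$ that are analytic on the whole neighborhood.*

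**Lemma 4** *Let $v\in\mathcal D$, and let $N$ be piecewise analytic near $(0,v(0))$. There is an index set $\mathcal I$ such that $(F_i-F_j)(\tau,v(\tau))$ is flat for $i,j\in\mathcal I$ and*
$$N(\tau,v(\tau))\in\{F_i(\tau,v(\tau)):i\in\mathcal I\}\quad\text{for small }\tau>0.$$
*In particular, $N(\cdot,v)\in\mathcal D$.*

**Proof:** Call $i$ and $j$ equivalent if $(F_i-F_j)(\cdot,v)$ is flat. Differences of inequivalent pieces have no zeros in some interval $(0,\tau_0)$. For each class, consider the set of $\tau\in(0,\tau_0)$ at which $N(\cdot,v)$ agrees with a member of that class. These finitely many sets are relatively closed and disjoint, and they cover the interval. By connectedness, one of them is the whole interval. □

# 3 Optimality system and its local form

Define $H(t,y,u,p,\mu)=f+p^\top b+\mu^\top g$. An *extremal* is a tuple $(\bar y,\bar u,\bar p,\bar\mu)$ of bounded measurable functions that satisfies (1.1), (1.2) and, almost everywhere,

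$$(FON)\begin{cases}\bar p(t)=\displaystyle\int_t^Tk(s,t)^\top\nabla_yH[s]\,ds,\\ \nabla_uH[t]=0,\qquad\bar\mu(t)\ge0,\qquad\bar\mu(t)^\top g[t]=0.\end{cases}$$

Square brackets denote evaluation along the extremal. For (1.3), this is the first order system of [13], where $-\nabla_yH$ serves as the multiplier of (1.1). The functions $\bar y$ and $\bar p$ are continuous.

Suppose that $\bar u$ is continuous and that the vectors $\nabla_ug_j[t]$ of the active constraints are linearly independent for each $t$. Then $\nabla_uH=0$ can be solved locally for $\bar\mu$. Thus $\bar\mu$ is continuous and (FON) holds everywhere. We put
$$I_0(t)=\{j:g_j[t]=0\},\qquad I_+(t)=\{j:\bar\mu_j(t)>0\}.$$

**Definition 3** *An extremal is regular if $\bar u$ is continuous and, for every $t\in[0,T]$,*

*(a) the vectors $\nabla_ug_j[t]$, $j\in I_0(t)$, are linearly independent;*

*(b) $H_{uu}[t]$ is positive definite on $\{v:\nabla_ug_j[t]^\top v=0\text{ for }j\in I_+(t)\}$.*

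**Remark 2** *Suppose that $b$ is affine in $u$, $f_{uu}$ is positive definite, and the constraints are $c_j^-(t,y)\le u_j\le c_j^+(t,y)$, $j=1,\dots,m$. Then every extremal along which $c_j^-<c_j^+$ is regular. Indeed, $\bar u(t)$ is the unique minimizer of the strictly convex function $f+\bar p^\top b$ over a box that varies continuously with $t$. Hence $\bar u$ is continuous, and (a), (b) are clear. Neither optimality nor convexity with respect to $y$ is needed.*

From now on the extremal is regular. We put $X=(\bar y,\bar p)$ and $G=(b[\cdot],\nabla_yH[\cdot])$. Then

$$X(t)=X_0(t)+\int_0^tk_+(t,s)G(s)\,ds+\int_t^Tk_-(t,s)G(s)\,ds, \tag{3.1}$$

where $X_0=(y_0,0)$, $k_+(t,s)=\operatorname{diag}(k(t,s),0)$ and $k_-(t,s)=\operatorname{diag}(0,k(s,t)^\top)$.

**Lemma 5** *Near every $t^*\in[0,T]$ we have $(\bar u,\bar\mu)(t)=W(t,X(t))$ and*
$$G(t)=N(t,X(t)), \tag{3.2}$$
*where $W$ and $N$ are piecewise analytic near $(t^*,X(t^*))$.*

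**Proof:** Regard $\nabla_uH=0$, $\mu\ge0$, $g\le0$, $\mu^\top g=0$ as a Kuhn–Tucker system for $(u,\mu)$ with parameter $(t,y,p)$. Conditions (a) and (b) are linear independence and the strong second order sufficient condition. By Robinson [11, Theorems 2.1 and 4.1], they imply that the system has a locally unique solution $W$, which is Lipschitz in the parameter.

For $I_+(t^*)\subset I\subset I_0(t^*)$, the same conditions show that

$$\nabla_uH=0,\qquad g_j=0\ \ (j\in I),\qquad\mu_j=0\ \ (j\notin I) \tag{3.3}$$

has a nonsingular Jacobian with respect to $(u,\mu)$. It therefore has a locally unique analytic solution $W_I$. At each nearby parameter, $W=W_I$ with $I=\{j:\mu_j>0\}$. We obtain $N$ by inserting $W$ into $(b,\nabla_yH)$. □

Under (A2), the two sides of a point $t^*$ can be treated as one system. Put $x(\tau)=(X(t^*+\tau),X(t^*-\tau))$, with only one component if $t^*\in\{0,T\}$. We double $G$ and $N$ in the same way and keep their names. For sufficiently small $r\le1/2$, (3.1) and (3.2) become

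$$x(\tau)=x_0(\tau)+\int_0^\tau\ell_+(\tau,s)G(s)\,ds+\int_\tau^r\ell_-(\tau,s)G(s)\,ds,\qquad G=N(\cdot,x), \tag{3.4}$$

for $0\le\tau<r$. The function $x_0$ collects $X_0$ and the integrals over times at distance greater than $r$ from $t^*$. It is holomorphic for $|\tau|<r$. The kernel $\ell_+$ is a finite sum of terms $a(\tau,s)(\tau\pm s)^{-\alpha_i}$, and $\ell_-$ is a finite sum of terms $a(\tau,s)(s\pm\tau)^{-\alpha_i}$. The matrices $a$ are bounded and holomorphic for $|\tau|,|s|<2r$. The terms with $\tau+s$ couple the two sides.

# 4 Finiteness of the set of junction points

We begin with the main result.

**Theorem 1** *Assume (A1) and (A2). For every regular extremal there is a finite set $\Sigma\subset[0,T]$, containing $0$ and $T$, with the following properties.*

*(i) On every component of $[0,T]\setminus\Sigma$, each of the functions $g_j[\cdot]$ and $\bar\mu_j$ either vanishes identically or has no zero.*

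*(ii) The functions $\bar y,\bar u,\bar p,\bar\mu$ are analytic outside $\Sigma$. Their derivatives of order $\nu$ are bounded by $C^{\nu+1}\nu!\operatorname{dist}(t,\Sigma)^{-\nu}$.*

*(iii) These functions have one-sided Dulac expansions at the points of $\Sigma$.*

It is a consequence of a theorem on integral equations.

**Theorem 2** *Let $X,G\in C([0,T];\mathbb R^d)$ satisfy (3.1), where $X_0$ is analytic on $[0,T]$ and $k_+(t,s)$, $k_-(s,t)$ are of Abel type. Suppose that (3.2) holds near $t^*\in[0,T]$ with a piecewise analytic $N$. Let $h$ be a real function, analytic near $(t^*,X(t^*))$.*

*Then, on each side of $t^*$ within $[0,T]$, the function $h(t,X(t))$ has a Dulac expansion and extends to a bounded holomorphic function on a small sector around that side. On a small open interval adjacent to $t^*$, it either vanishes identically or has no zero.*

The proof requires three lemmas on the local equation (3.4).

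**Lemma 6** *The function $x$ belongs to $\mathcal D$.*

**Proof:** Clearly $x\in\mathcal D_0$. Let $x=P+O(\tau^\lambda)$ with $P(0)=x(0)$. Since $N$ is Lipschitz, $G=N(\cdot,P)+O(\tau^\lambda)$. Lemma 4 gives $G\in\mathcal D_\lambda$, and Lemma 3 gives $x\in\mathcal D_{\lambda+\beta/2}$. The assertion follows by induction. □

It remains to exclude nonzero flat functions. We pass to the variable $z=\log\tau$. Fix an integer $A\ge3/\beta$, and for $0<\rho<\min\{1/e,r/2\}$ define
$$\Omega_\rho=\{z:\ \xi<-1,\ |z|^Ae^\xi<\rho\}.$$
This set contains a half-strip $\{\xi<\xi_0,\ |\eta|<1\}$. It also contains the vertical segment from each of its points to the real axis. On $\Omega_\rho$,

$$e^{\beta\xi}\le\rho^\beta|z|^{-3},\qquad\text{hence}\qquad e^{\beta\xi}(1+|\eta|)\le2\rho^\beta. \tag{4.1}$$

**Lemma 7** *Let $F$ be analytic near $(0,x(0))$, let $w=G-F(\cdot,x)$, and let $\varepsilon>0$. For small $\rho$ there is $\tilde x\in\mathcal E(\Omega_\rho)$ such that $\tilde x(\xi)=x(e^\xi)$ on the real axis, $|\tilde x-x(0)|\le\varepsilon$, and*
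$$|\bar\partial\tilde x(z)|\le Ce^{\beta\xi}\psi(\eta)\,|w(e^\xi)|. \tag{4.2}$$

**Proof: (i)** Put $L_\pm(z,\zeta)=e^\zeta\ell_\pm(e^z,e^\zeta)$. In $L_+$ we interpret the powers as $e^{-\alpha_iz}(1\pm e^{\zeta-z})^{-\alpha_i}$, and in $L_-$ as $e^{-\alpha_i\zeta}(1\pm e^{z-\zeta})^{-\alpha_i}$, using principal branches. Then $L_+$ is holomorphic for $\operatorname{Re}\zeta<\operatorname{Re}z<\log2r$, and $L_-$ is holomorphic for $\operatorname{Re}z<\operatorname{Re}\zeta<\log2r$.

For $v\ge0$ we have $|1\pm ve^{i\theta}|\ge\max\{|\sin\theta|,|1-v|\}$. Thus both kernels have boundary values almost everywhere on $\operatorname{Re}\zeta=\xi$, and $\Lambda=L_+-L_-$ satisfies

$$|\Lambda(z,\xi+i\sigma)|\le C_1e^{\beta\xi}\psi(\eta-\sigma). \tag{4.3}$$

The same inequality gives the bounds of Remark 1 for $L_\pm(z\pm\delta,\zeta)$ and vertical arcs.

**(ii)** Define
$$R(z)=x_0(e^z)+\int_{-\infty}^\xi L_+(z,\xi')G(e^{\xi'})\,d\xi'+\int_\xi^{\log r}L_-(z,\xi')G(e^{\xi'})\,d\xi'.$$
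This function is continuous, and $R(\xi)=x(e^\xi)$ by (3.4).

We claim that $R(z)\to x(0)$ as $\xi\to-\infty$, uniformly in $\eta$. In the variables $\tau=e^\xi$, $s=e^{\xi'}$, both kernels are bounded by $C|\tau-s|^{-\alpha}$. Hence the first integral is $O(\tau^\beta)$, and the part $\tau<s<\delta$ of the second is $O(\delta^\beta)$. For $s\ge\delta$, the kernel converges uniformly to $\ell_-(0,s)$. This proves the claim.

**(iii)** We may assume that $F$ and $F_x$ are bounded and holomorphic near $\{|\tau|\le\rho,\ |x-x(0)|\le\varepsilon\}$. With $z_\sigma=\xi+i\sigma$, consider the iteration
$$v_0=R,\qquad v_{\nu+1}(z)=R(z)+i\int_0^\eta\Lambda(z,z_\sigma)\,F(e^{z_\sigma},v_\nu(z_\sigma))\,d\sigma.$$
By (2.1), (4.1) and (4.3), the integral operator with kernel $\Lambda$ has norm $O(\rho^\beta)$ on the bounded continuous functions on $\Omega_\rho$. For small $\rho$, the iteration is therefore a contraction of the ball $\|v-x(0)\|_\infty\le\varepsilon$. Let $\tilde x$ be its limit. All iterates equal $x(e^\xi)$ on the real axis.

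**(iv)** We apply Lemma 2 and Remark 1, with $\epsilon=0$, to $L_+$ and to $L_-$. The tail $\int_{-\infty}^a$ is holomorphic for $\xi>a$ and does not contribute. We obtain $\bar\partial v_0=\frac12\Lambda(z,\xi)G(e^\xi)$ and, inductively,
$$\bar\partial v_{\nu+1}(z)=\tfrac12\Lambda(z,\xi)\,w(e^\xi)+i\int_0^\eta\Lambda(z,z_\sigma)\,F_x\,\bar\partial v_\nu(z_\sigma)\,d\sigma.$$
By (2.1) and (4.1), the last integral multiplies any majorant of the form $M(\xi)\psi(\eta)$ by at most $C\rho^\beta$. Choose $\rho$ so that this factor is at most $1/2$. Induction then yields
$$|\bar\partial v_\nu(z)|\le C_1e^{\beta\xi}\psi(\eta)\big(|w(e^\xi)|+2^{-\nu}\|G\|_\infty\big).$$
Letting $\nu\to\infty$ gives (4.2). □

**Lemma 8** *Let $\Phi\in\mathcal E(\Omega_{\rho_0})$ be a bounded vector function with*
$$|\bar\partial\Phi(z)|\le Ce^{\beta\xi}\psi(\eta)\,|\Phi(\xi)|. \tag{4.4}$$
*If $\Phi(\xi)=O(e^{\nu\xi})$ as $\xi\to-\infty$ for every $\nu$, then $\Phi=0$ on $\Omega_\rho\cap\mathbb R$ for some $\rho>0$.*

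**Proof:** Let $\rho<\rho_0$, $\Omega=\Omega_\rho$ and $\omega(z)=z^Ae^z/\rho$. Then $\overline\Omega\subset\Omega_{\rho_0}$, $|\omega|=1$ on $\partial\Omega$, and

$$0<|\omega(\xi)|\le|\omega(z)|<1\qquad\text{for }z\in\Omega. \tag{4.5}$$

By assumption, $M_\nu=\sup_{\Omega\cap\mathbb R}|\Phi/\omega^\nu|$ is finite for every $\nu\in\mathbb N$. We show that it is bounded independently of $\nu$.

Put $q=\chi_\Omega\,\omega^{-\nu}\bar\partial\Phi$. From (4.1), (4.4) and (4.5),
$$|q(z)|\le C\rho^\beta M_\nu|z|^{-3}\psi(\eta),$$
with $C$ independent of $\nu$ and $\rho$. The function $|z|^{-3}\psi(\eta)$ is integrable over $|z|>1$. By Lemma 1 with $\delta=1$, we can fix $\rho$ such that $\|\mathcal Cq\|_\infty\le M_\nu/4$ for all $\nu$.

The function $\Theta=\omega^{-\nu}\Phi-\mathcal Cq$ is holomorphic in $\Omega$, continuous on $\overline\Omega$, and $O(e^{\nu|z|})$. It satisfies
$$|\Theta|\le\|\Phi\|_\infty+M_\nu/4\ \text{ on }\partial\Omega,\qquad|\Theta|\le5M_\nu/4\ \text{ on }\Omega\cap\mathbb R.$$
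The upper and lower halves of $\Omega$ lie in quadrants. By the Phragmén–Lindelöf principle, $\Theta$ is bounded. Applying the principle again, now to $\Omega$, gives $|\Theta|\le\|\Phi\|_\infty+M_\nu/4$ throughout $\Omega$.

It follows that $M_\nu\le\|\Phi\|_\infty+M_\nu/2$. Hence $|\Phi(\xi)|\le2\|\Phi\|_\infty|\omega(\xi)|^\nu$ on $\Omega\cap\mathbb R$, and we let $\nu\to\infty$. □

We can now prove both theorems.

**Proof of Theorem 2:** Regard $h$, on the chosen side, as an analytic function of $(\tau,x)$. By Lemma 6, $h(\cdot,x)\in\mathcal D$. Apply Lemma 4 with $v=x$, and choose $F=F_j$ for some $j\in\mathcal I$.

Let $\Psi$ be the analytic vector function consisting of all $F_i-F$, $i\in\mathcal I$. If $h(\cdot,x)$ is flat, we include $h$ as a further component. Then $\Psi(\cdot,x)$ is flat, and $|w|\le|\Psi(\cdot,x)|$ for small $\tau$.

Take $\tilde x$ from Lemma 7 with small $\varepsilon$. By (4.2) and the chain rule, $\Phi(z)=\Psi(e^z,\tilde x(z))$ satisfies (4.4). Lemma 8 gives $\Phi=0$ on $\Omega_\rho\cap\mathbb R$. Thus $h(\cdot,x)$ vanishes for small $\tau$ if it is flat. Otherwise it has no small positive zeros.

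Moreover, $w(e^\xi)=0$ on $\Omega_\rho\cap\mathbb R$, so $\tilde x$ is holomorphic in $\Omega_\rho$ by (4.2). The function $h(\tau,\tilde x(\log\tau))$ is the required extension to $\{|\arg\tau|<1,\ |\tau|<e^{\xi_0}\}$. □

**Proof of Theorem 1:** Fix $t^*$ and one of its sides. Apply Theorem 2 to the components of all differences $W_I-W_{I'}$ from Lemma 5. On a small adjacent interval, any two of the functions $W_I(\cdot,X)$ agree either everywhere or nowhere. By continuity, $(\bar u,\bar\mu)=W_I(\cdot,X)$ there for one fixed $I$.

Consequently, every component of the extremal and every $g_j[\cdot]$ has the form $h(\cdot,X)$ on this interval, and Theorem 2 applies to it. Finitely many of the resulting neighborhoods of points $t^*$ cover $[0,T]$. Let $\Sigma$ consist of their centers together with $0$ and $T$. Then (iii) holds, and (i) follows by connectedness. Assertion (ii) follows from Cauchy's inequalities in the sectors and from compactness away from $\Sigma$. □

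**Remark 3** *Analyticity cannot be replaced by smoothness. For $f=(u-a(t))^2$ with $a\in C^\infty$ and the constraint $u\ge0$, any closed set can be the active set. Condition (b) cannot be omitted either. For $k=(\pi(t-s))^{-1/2}$, the square of the integral operator is ordinary integration. A chain of four such equations therefore reproduces Fuller's problem, whose optimal controls switch infinitely often [17].*

Theorem 2 also applies to linear bottleneck problems, through their dual equation. Let $K$ denote the Volterra operator with kernel $k$.

**Corollary 1** *Let $k$ be of Abel type with nonnegative entries, let $a$ be analytic on $[0,T]$, and let $0\le c\in L^\infty(0,T;\mathbb R^n)$. The problem*
$$\max\int_0^Ta^\top u\,dt\qquad\text{subject to}\quad0\le u\le c+Ku$$
*has a solution in which every component switches finitely often between its two bounds.*

**Proof:** Write $\phi^\pm$ for the componentwise positive and negative parts. The backward Volterra equation $\phi=a+K^*\phi^+$ has a continuous solution by the contraction argument of [13, Lemma 1]. By Theorem 2 and compactness, each set $\{\phi_j>0\}$ is a finite union of intervals.

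Define $\bar u$ by the linear Volterra system $\bar u_j=\chi_{\{\phi_j>0\}}(c+K\bar u)_j$. The Neumann series shows that $\bar u\ge0$, so $\bar u$ is admissible. Every admissible $u$ satisfies
$$\int_0^Ta^\top u\,dt=\int_0^T\big((\phi^+)^\top(u-Ku)-(\phi^-)^\top u\big)\,dt\le\int_0^T(\phi^+)^\top c\,dt,$$
with equality for $\bar u$. □

# 5 Strict complementarity and second order conditions

Let $Z_j=\{t:g_j[t]=\bar\mu_j(t)=0\}$ and $Z=\bigcup_jZ_j$. These sets are closed. If $m=1$, the $Z_j$ are pairwise disjoint by Definition 3(a).

**Theorem 3** *Assume (A1) and (A2′), and consider a regular extremal for which the $Z_j$ are pairwise disjoint. Then either $Z_j=[0,T]$ for some $j$, or $Z$ has no accumulation point in $(0,T)$. The extremal is analytic in $(0,T)\setminus Z$. Under (A2), the set $Z$ is finite in the second case.*

The essential step is the following identity theorem.

**Lemma 9** *Assume (A2′) and let $t^*\in(0,T)$. Let $F$ and the scalar function $h$ be analytic near $(t^*,X(t^*))$. Put $w=G-F(\cdot,X)$ and $\phi=h(\cdot,X)$.*

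*If $w=0$ near $t^*$, then $X$ is analytic near $t^*$. If $|w|\le C|\phi|$ near $t^*$ and the zeros of $\phi$ accumulate at $t^*$, then $\phi=0$ near $t^*$.*

**Proof: (i)** Translate $t^*$ to $0$ and fix a small $r>0$. We absorb the integrals over $|s|>r$ in (3.1) into $X_0$, which remains holomorphic near $0$. Let $z_\sigma^\pm$ be the arcs (2.2) with $\epsilon=\pm1$, and put
$$\Omega=\{|\xi|+\eta^2<\rho^2\},\qquad S(z)=[\xi-\eta^2,\xi+\eta^2].$$
For $z\in\Omega$, both arcs lie in $\Omega$, and $S(z^\pm_\sigma)\subset S(z)$. The numbers
$$\pm(z-z_\sigma^\pm)=\eta^2-\sigma^2\pm i(\eta-\sigma)$$
lie in the parabolic region of (1.4), which is invariant under shifts to the right. Hence $|k_\pm(z,z^\pm_\sigma)|\le C|\eta-\sigma|^{-\alpha}$, and Remark 1 applies. Define
$$\begin{aligned}v_0(z)&=X_0(z)+\int_{-r}^{\xi-\eta^2}k_+(z,s)G(s)\,ds+\int_{\xi+\eta^2}^rk_-(z,s)G(s)\,ds,\\ v_{\nu+1}(z)&=v_0(z)+\sum_\pm\pm\int_0^\eta k_\pm(z,z_\sigma^\pm)\,F(z_\sigma^\pm,v_\nu(z_\sigma^\pm))\,\dot z_\sigma^\pm\,d\sigma.\end{aligned}$$
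The function $v_0$ is continuous and equals $X$ on the real axis. The integral operators have norm $O(\rho^\beta)$. As in Lemma 7, for small $\rho$ the iterates stay close to $X(0)$ and converge uniformly to an extension $\tilde X$ of $X$.

We have $|\int_0^\eta|\eta-\sigma|^{-\alpha}|\sigma|^{-\alpha}d\sigma|\le C\rho^\beta|\eta|^{-\alpha}$. Thus (2.3) and $S(z_\sigma^\pm)\subset S(z)$ give, by induction,
$$|\bar\partial v_\nu(z)|\le C|\eta|^{-\alpha}\big(\max_{S(z)}|w|+2^{-\nu}\|G\|_\infty\big).$$
In the limit,

$$|\bar\partial\tilde X(z)|\le C|\eta|^{-\alpha}\max_{S(z)}|w|. \tag{5.1}$$

This proves the first assertion.

**(ii)** Let $\Phi=h(z,\tilde X)$ on a disc $\Delta=\{|z|\le r_1\}\subset\Omega$ with $r_1\le1/5$. For $z\in\Delta$, $s\in S(z)$ and $t\in[-r_1,r_1]$,

$$|s-t|^2\le(\xi-t)^2+\eta^2(2|\xi-t|+\eta^2)\le|z-t|^2. \tag{5.2}$$

In particular, $S(z)\subset\Delta$. Let $s(z)$ be the smallest maximizer of $|\phi|$ on $S(z)$. This is a Borel function. By (5.1),
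$$\bar\partial\Phi=q_0\cdot(\Phi\circ s)\qquad\text{with }|q_0|\le C|\eta|^{-\alpha}.$$
Define $T_q\Psi=\mathcal C(\chi_\Delta\,q\cdot(\Psi\circ s))$ on $C(\Delta)$. Lemma 1 with $\delta=r_1$ gives $\|T_q\|\le Cr_1^\beta$ whenever $|q|\le|q_0|$. We choose $r_1$ so that this bound is at most $1/4$. The function $\Theta_0=\Phi-T_{q_0}\Phi$ is holomorphic in the interior of $\Delta$.

**(iii)** Let $t_1$ be a zero of $\phi$ with $|t_1|\le r_1/8$. Put
$$q_1=q_0\,\frac{s(z)-t_1}{z-t_1},\qquad\Theta_1=\frac{\Theta_0-\Theta_0(t_1)}{z-t_1},\qquad\Phi_1=(I-T_{q_1})^{-1}\Theta_1.$$
Here $|q_1|\le|q_0|$ by (5.2), and $\|\Theta_1\|_\infty\le(3/r_1)\|\Theta_0\|_\infty$ by the maximum principle.

For compactly supported integrable $q$, the difference $(z-t_1)\mathcal Cq-\mathcal C((z-t_1)q)$ is constant. Therefore $D=\Phi-(z-t_1)\Phi_1$ satisfies $D=T_{q_0}D+\text{const}$. Since $D(t_1)=0$, we get $\|D\|_\infty\le\frac12\|D\|_\infty$. Thus $\Phi=(z-t_1)\Phi_1$.

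The function $\Phi_1$ satisfies an equation of the same form as $\Phi$ and vanishes at the other zeros. Repeating the division at $\nu$ distinct zeros in $[-r_1/8,r_1/8]$, we find on this interval
$$|\phi|\le\Big(\frac{r_1}4\Big)^\nu\cdot\frac43\Big(\frac3{r_1}\Big)^\nu\|\Theta_0\|_\infty.$$
Letting $\nu\to\infty$ completes the proof. □

**Proof of Theorem 3:** Let $t^*\in(0,T)$ and $I=I_+(t^*)$. If $t^*\notin Z$, then $W=W_I$ in Lemma 5, and Lemma 9 gives analyticity.

If $t^*\in Z_j$, there are two pieces, $W_I$ and $W_{I\cup\{j\}}$. Let $h$ be the $\mu_j$-component of the second. This piece solves (3.3) for $I$, with $\mu_j=0$ replaced by $\mu_j=h$. The inverse function theorem gives $|W_{I\cup\{j\}}-W_I|\le C|h|$. Hence $|w|\le C|\phi|$ if $F$ is the piece of $N$ associated with $I$.

Near $t^*$, the zeros of $\phi$ are exactly the points of $Z_j$. Indeed, if $\phi(t)=0$, the two pieces agree and $g_j[t]=\bar\mu_j(t)=0$. Conversely, at $t\in Z_j$ the extremal solves (3.3) for $I\cup\{j\}$, so $\phi(t)=\bar\mu_j(t)=0$.

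By Lemma 9, the accumulation points of $Z_j$ form an open and relatively closed subset of $(0,T)$. This proves the alternative. Under (A2), Theorem 1 shows that $Z$ is a finite union of points and intervals, which gives the last assertion. □

We now turn to the scalar problem with constraint (1.3). Thus $n=m=1$, $g_1=-u$ and $g_2=u-c-\gamma y$, with analytic $c,\gamma$. Regularity implies $c+\gamma\bar y>0$. No sign conditions are imposed on $k$, $\gamma$, $b_y$ or $b_u$.

By the implicit function theorem, the state is a smooth function of $u$ near $\bar u$ in $L^\infty$. Its derivative $S'=(I-Kb_y)^{-1}Kb_u$ is a weakly singular Volterra operator, hence compact in $L^2$. Let $\|\cdot\|$ denote the $L^2$-norm. For $\delta\ge0$, define
$$\begin{aligned}Q(v)&=\int_0^T\big(H_{yy}(S'v)^2+2H_{yu}\,v\,S'v+H_{uu}v^2\big)\,dt,\\ \mathcal V_\delta&=\{v\in L^2:\ v=0\text{ on }\{\bar\mu_1>\delta\},\ \ v=\gamma S'v\text{ on }\{\bar\mu_2>\delta\}\}.\end{aligned}$$

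**Theorem 4** *Assume (A1) and (A2′). Consider a regular extremal of the scalar bottleneck problem with $H_{uu}>0$ on $[0,T]$ and $Z\ne[0,T]$. The following statements are equivalent.*

*(a) There are $\varepsilon,\delta>0$ such that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2$ for all admissible $u$ with $\|u-\bar u\|_\infty<\varepsilon$.*

*(b) $Q(v)>0$ for all $v\in\mathcal V_0\setminus\{0\}$.*

*(c) There is $\delta>0$ such that $Q(v)\ge\delta\|v\|^2$ for all $v\in\mathcal V_\delta$.*

Condition (c) has the form used in [13], with the level sets of the multipliers as strongly active sets. The weak compactness argument below is standard, cf. Bonnans [2]. The new point is that positivity on the whole subspace is necessary, although strict complementarity is assumed at only one time.

**Proof:** The remainder $e=y-\bar y-S'(u-\bar u)$ solves $e=Kb_ye+K\,O(|y-\bar y|^2+|u-\bar u|^2)$. Hence $\|e\|=o(\|u-\bar u\|)$ as $\|u-\bar u\|_\infty\to0$. The adjoint equation gives $\int\bar p\,(b(t,y,u)-b[t])\,dt=\int H_y(y-\bar y)\,dt$. Expanding $H$, we obtain for admissible $u$

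$$J(u)-J(\bar u)=\tfrac12Q(u-\bar u)+\sum_j\int_0^T\bar\mu_j\,|g_j(t,y,u)|\,dt+o(\|u-\bar u\|^2). \tag{5.3}$$

**(i)** Assume (b). Then there is no sequence with

$$\|v_\nu\|=1,\qquad v_\nu\rightharpoonup v\in\mathcal V_0,\qquad\limsup Q(v_\nu)\le0. \tag{5.4}$$

Indeed, weak lower semicontinuity would give $v=0$. Compactness of $S'$ would then give $\liminf Q(v_\nu)\ge\min H_{uu}>0$.

If (c) failed, there would be unit vectors $v_\nu\in\mathcal V_{1/\nu}$ with $Q(v_\nu)<1/\nu$. A subsequence would satisfy (5.4).

If (a) failed, there would be admissible $u_\nu\to\bar u$ in $L^\infty$ with $J(u_\nu)-J(\bar u)<r_\nu^2/\nu$, where $r_\nu=\|u_\nu-\bar u\|>0$. We may assume $v_\nu=(u_\nu-\bar u)/r_\nu\rightharpoonup v$. By (5.3), $\limsup Q(v_\nu)\le0$ and $r_\nu^{-1}\int\bar\mu_j|g_j(t,y_\nu,u_\nu)|\,dt\to0$. On $\{\bar\mu_j>0\}$, the quotients $g_j/r_\nu$ converge weakly to $-v$ for $j=1$ and to $v-\gamma S'v$ for $j=2$. Thus $v\in\mathcal V_0$, and (5.4) holds again.

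Hence (b) implies (a) and (c). Clearly (c) implies (b).

**(ii)** Assume (a), and put $\theta=\bar u/(c+\gamma\bar y)$. Let $\zeta$ be continuous with compact support in $U=\{0<\theta<1\}$. The Volterra operator $B=I-\theta\gamma S'$ is invertible in $L^\infty$ and in $L^2$. By the implicit function theorem, the equation
$$u_\lambda=(\theta+\lambda\zeta)(c+\gamma y_\lambda),$$
where $y_\lambda$ is the state of $u_\lambda$, defines a smooth curve through $\bar u$. Its derivative at $\lambda=0$ is $v=B^{-1}((c+\gamma\bar y)\zeta)$.

For small $|\lambda|$, the control $u_\lambda$ is admissible and $\bar\mu_jg_j(t,y_\lambda,u_\lambda)=0$. Therefore (a) and (5.3) yield $Q(v)\ge2\delta\|v\|^2$. By density, this holds whenever $Bv=0$ almost everywhere outside $U$.

On the other hand, $v\in\mathcal V_0$ means that $Bv=0$ almost everywhere on $\{\bar\mu_1+\bar\mu_2>0\}$. This set differs from the complement of $U$ by $Z$, which is countable by Theorem 3. Hence (b) holds. □

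# 6 Application to boundary control of the heat equation

We return to the example of [13]. It consists in minimizing $\int_0^Tf(t,\vartheta(t,1),u(t))\,dt$ subject to

$$\begin{aligned}\vartheta_t&=\vartheta_{xx}&&\text{in }(0,T)\times(0,1),\\ \vartheta(0,\cdot)&=\vartheta^0&&\text{in }(0,1),\\ \vartheta_x(t,0)&=0,\quad\vartheta_x(t,1)=b(t,\vartheta(t,1),u(t))&&\text{in }(0,T),\end{aligned} \tag{6.1}$$

and $0\le u\le c+\gamma\,\vartheta(\cdot,1)$. Let $f,b,c,\gamma$ be analytic and $\vartheta^0\in C[0,1]$.

The trace $y=\vartheta(\cdot,1)$ solves (1.1), see [13, Section 5]. The free term $y_0$ is continuous, and its Fourier series shows that it is analytic for $t>0$. The kernel is $k(t,s)=k_0(t-s)$, where Jacobi's identity gives
$$k_0(\tau)=1+2\sum_{j=1}^\infty e^{-j^2\pi^2\tau}=\frac1{\sqrt{\pi\tau}}\sum_{j\in\mathbb Z}e^{-j^2/\tau},\qquad\operatorname{Re}\tau>0.$$
If $0<|\tau|\le1$ and $\operatorname{Re}\tau\ge(\operatorname{Im}\tau)^2$, then $|\tau|^2\le2\operatorname{Re}\tau$. Thus $\operatorname{Re}(1/\tau)\ge1/2$, and $|k_0(\tau)|\le C|\tau|^{-1/2}$. Assumption (A2′) holds with $\alpha=1/2$, so Theorems 3 and 4 apply. Together with Remark 2, they give the following result.

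**Corollary 2** *Let the data be as above, with $b$ affine in $u$ and $f_{uu}>0$. Consider an extremal with $c+\gamma\bar y>0$, and exclude the case that one bound is active with zero multiplier on all of $[0,T]$.*

*Then every compact subinterval of $(0,T)$ contains only finitely many junction and touch points, and $\bar u$ is analytic between them. Their total number is finite if $0,T\notin Z$. Quadratic growth holds if and only if $Q$ is coercive on $\mathcal V_\delta$ for some $\delta>0$.*

For the half-line $x<1$ with constant initial temperature, the kernel is exactly $(\pi(t-s))^{-1/2}$ and $y_0$ is constant. Theorem 1 then gives finiteness on the closed time interval for all regular extremals, with any number of controls and constraints. For (6.1), the flat terms $e^{-j^2/\tau}$ prevent the continuation used in Lemma 7. Whether junctions can accumulate at $0$ or $T$ in that problem, when $\vartheta^0$ is also analytic, is not settled here.
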